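# Two inertial extrapolations are necessary and sufficient for optimal fixed-point acceleration in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what the second inertial term adds to the iteration $u_{n+1}=T(u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2}))$. Here $T$ is one nonexpansive map with a fixed point, and no anchor or relaxation is allowed. We give explicit parameters $\theta_n,\alpha_n\in[-1,0]$ for which $\|u_n-Tu_n\|$ has the optimal order $O(1/n)$ in every normed space. The rate is $o(1/n)$ in uniformly convex Banach spaces, and the iterates converge weakly for maps on closed convex subsets of Hilbert spaces. In contrast, we construct one nonexpansive map on a non-Hilbert Banach space for which every real sequence $\{\theta_n\}$, with $\alpha_n=0$, leaves a residual of at least $1/\sqrt{n+1}$ at every step. Under an error bound with constant $\kappa$, an adaptive choice of two inertial parameters reduces the residual by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, while one parameter can require $\Omega(\kappa^2\log(1/\varepsilon))$. In Hilbert spaces we prove lower bounds of these orders when all $\theta_n$ are nonnegative or all lie in $[-1,0]$. We apply the results to forward-backward and Douglas–Rachford splitting with a constant step size.

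**Keywords:** double inertial extrapolation; nonexpansive map; forward-backward algorithm; optimal rate; lower bound

**Mathematics Subject Classification:** 47H09, 47J26, 65K05, 90C25, 90C60

## 1. Introduction

Let $f,g$ be proper, lower semicontinuous, convex functions on a real Hilbert space $\mathcal H$. Splitting methods for the problem

$$\min_{u\in\mathcal H}\{f(u)+g(u)\} \tag{1.1}$$

and for more general monotone inclusions solve an equation

$$u=Tu \tag{1.2}$$

with a nonexpansive map $T$. Examples are the forward-backward (FB) map $(I+\beta\partial g)^{-1}(I-\beta\nabla f)$, for Lipschitz $\nabla f$ and small $\beta>0$, and the Douglas–Rachford (DR) map. Progress is measured by the residual $\operatorname{res}(u)=\|u-Tu\|$.

A popular attempt to speed up these methods is the double inertial iteration

$$\begin{cases} z_n=u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2}),\\ u_{n+1}=Tz_n,\end{cases} \tag{1.3}$$

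which we start from $u_{-2}=u_{-1}=u_0$. The case $\alpha_n\equiv0$ is single inertia.

Kesornprom et al. [18] studied (1.3) with $T$ replaced by two FB steps sharing a linesearch. They proved weak convergence for nonnegative summable parameters and step sizes bounded away from zero, and supported the claim of acceleration by experiments. Their motivation comes from Liang [21] and from Poon and Liang [27], who observed that DR iterates can spiral around a solution. On such a spiral a positive inertial term slows the method down, whereas two terms can help. Convergence theorems for multi-step inertia appear in [8, 13, 15, 17]. To our knowledge, none of them gives a residual bound of better order than $n^{-1/2}$ for general nonexpansive maps. This leaves a basic question: *can the second inertial term give an order of convergence that no choice of the first can give?*

The order $n^{-1/2}$ is that of the Krasnosel'skiĭ–Mann (KM) iteration [6, 10]. Halpern's iteration [14],

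$$z_n=\varepsilon_nu_0+(1-\varepsilon_n)u_n,\qquad u_{n+1}=Tz_n, \tag{1.4}$$

attains $O(1/n)$ for suitable $\varepsilon_n$ in every normed space [28]; see [7, 22] for sharp constants. No deterministic method has a better worst-case order, even in Hilbert spaces [26]. The accelerated methods of Kim [19] and of Boţ and Nguyen [5] work in Hilbert spaces and reuse earlier *arguments* of $T$. The latter has rate $o(1/n)$. Contreras and Cominetti [11] reported numerical evidence that several extended KM schemes are no faster than KM in normed spaces. For recent work on the limits of adaptive extrapolation, see [16, 20].

The accelerated methods just described use information that (1.3) does not keep. In (1.3), each new stored point is a value of $T$ and is discarded after three steps, so there is no direct way to hold an anchor in place. A relaxation parameter equal to zero would let us copy a point, but neither (1.3) nor the algorithm of [18] has a relaxation step.

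We answer the question above. Our main results are the following.

- **Two terms suffice.** For every nonexpansive self-map of a convex subset of a normed space, with a fixed point, explicit parameters in (1.3) give $\operatorname{res}(u_n)\le208\operatorname{dist}(u_0,\operatorname{Fix}T)/(n+1)$. An adaptive version also exploits error bounds without knowing them (Theorem 3.4).
- **One term does not suffice.** There is a single nonexpansive map on a space $\ell_\infty(\Gamma)$ for which $\operatorname{res}(u_n)\ge1/\sqrt{n+1}$ for all $n$ and all real sequences $\{\theta_n\}$ when $\alpha_n\equiv0$. Since the map is fixed before the parameters, the bound covers adaptive and random choices too. Under an error bound, the corresponding gap is $\kappa$ against $\kappa^2$ (Theorem 4.3).
- **Consequences for splitting.** In Hilbert spaces we obtain $o(1/n)$ residuals for the constant-step version of the algorithm in [18] on cocoercive monotone inclusions, and for DR on the nonsmooth problem (1.1) (Section 5).

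The algorithm interleaves two sequences that run at different speeds, and the slower one serves as an anchor for the faster one. Our estimates adapt the analysis of (1.4) in [28]. Restarting (1.4) is a known device [23, 26], and a different kind of moving anchor appears in [1]. The lower bound uses the Arens–Eells embedding [3]. Kantorovich-type distances were used earlier to construct worst cases for Mann iterations in [6, 11].

Section 2 collects the tools. Section 3 presents the algorithm and its convergence theorem, and Section 4 proves the lower bounds. Applications are given in Section 5 and conclusions in Section 6.

## 2. Preliminaries

All spaces are real. A map $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$ in its domain. It is *$a$-averaged* if $T=(1-a)I+aS$ with $S$ nonexpansive and $a\in(0,1)$. For a nonexpansive self-map,

$$\operatorname{res}(Tx)\le\operatorname{res}(x)\le2\operatorname{dist}(x,\operatorname{Fix}T). \tag{2.1}$$

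We write $\ell_\infty(\Gamma)$ for the space of bounded real functions on a set $\Gamma$, with the supremum norm. The first lemma is McShane's extension theorem applied to each coordinate.

**Lemma 2.1.** [24] *Let $D$ be a subset of a normed space $X$ with $0\in D$. Every nonexpansive map $F:D\to\ell_\infty(\Gamma)$ with $F(0)=0$ has a nonexpansive extension $X\to\ell_\infty(\Gamma)$.*

**Lemma 2.2.** [29] *Let $X$ be a uniformly convex Banach space and let $b>0$. There is a continuous, strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that*

$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)\psi(\|x-y\|)$$

*whenever $\|x\|,\|y\|\le b$ and $t\in[0,1]$.*

The next lemma combines the demiclosedness principle with Opial's lemma.

**Lemma 2.3.** [4, 25] *Let $C\subset\mathcal H$ be closed and convex, and let $T:C\to C$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$. Suppose that $\{u_n\}\subset C$, that $\operatorname{res}(u_n)\to0$, and that $\lim_n\|u_n-p\|$ exists for every $p\in\operatorname{Fix}T$. Then $\{u_n\}$ converges weakly to a fixed point of $T$.*

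## 3. Algorithm and convergence theorem

In this section we assume the following.

**(A1)** $C$ is a convex subset of a normed space $X$, and $T:C\to C$ is nonexpansive.

**(A2)** $\operatorname{Fix}T\neq\emptyset$.

The iterations are grouped into stages, and stage $i$ starts at index $N_i$.

**Algorithm 3.1.** *Two-speed double inertial iteration*

**Initialization:** Take $u_0\in C$ and set $N_0=0$, $i=0$, $k=0$. Select Rule P (prescribed) or Rule A (adaptive).

**Step 1.** Put $n=N_i+3k$. Perform two iterations of (1.3) with

$$(\theta_n,\alpha_n)=\Big(-\frac{k}{k+1},\,0\Big),\qquad(\theta_{n+1},\alpha_{n+1})=\Big(-\frac1{k+1},\,0\Big).$$

**Step 2.** Check the selected condition:

$$\text{Rule P: }\ k+1=\big\lceil8(4/3)^i\big\rceil;\qquad\quad\text{Rule A: }\ \|z_{n+1}-u_{n+2}\|\le\tfrac34\|u_{N_i}-u_{N_i+1}\|.$$

If it holds, set $K_i=k+1$ and $N_{i+1}=n+2$, increase $i$ by one, reset $k=0$, and return to Step 1.

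**Step 3.** Otherwise, perform one iteration of (1.3) with $\theta_{n+2}=\alpha_{n+2}=-1$. Increase $k$ by one and return to Step 1.

**Remark 3.2.** Each iteration evaluates $T$ once, at a convex combination of the last three iterates. Under Rule P the parameters form one sequence, independent of $X$, $T$, $u_0$ and the number of iterations. Stage $i$ has $N_{i+1}-N_i=3K_i-1$ iterations.

To describe a stage that starts at index $N$, put $q_k=k/(k+1)$ and $a_0=x_0=u_N$. For $j,k\ge0$, define

$$\begin{aligned}
a_{k+1}&=Ta_k, & x_{j+1}&=Ty_j,\\
y_{2k}&=q_kx_{2k}+(1-q_k)a_k,\qquad & y_{2k+1}&=q_kx_{2k+1}+(1-q_k)a_k .
\end{aligned} \tag{3.1}$$

Substituting the parameters into (1.3) gives $z_{N+3k}=y_{2k}$, $z_{N+3k+1}=y_{2k+1}$ and, when Step 3 is executed, $z_{N+3k+2}=a_k$. A stage with $K$ passes through Step 1 therefore produces, in order,

$$a_0,\ x_1,\ x_2,\ a_1,\ x_3,\ x_4,\ \dots,\ a_{K-1},\ x_{2K-1},\ x_{2K}, \tag{3.2}$$

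and the next stage starts at $x_{2K}$. The anchor $a_k$ makes one step for every two steps of $x_j$. This ratio produces the factor $1/2$ in the following lemma.

**Lemma 3.3.** *In (3.1), let $r=\operatorname{res}(a_0)$, $d=\operatorname{dist}(a_0,\operatorname{Fix}T)$ and $E_k=\|x_{2k}-a_k\|$. For every $K\ge1$ the following hold.*

*(i) For each $p\in\operatorname{Fix}T$, all points in (3.1) lie within distance $\|a_0-p\|$ of $p$.*

*(ii) $E_{k+1}\le E_k+r$ for $k\ge0$, and $E_k\le(k-1)r$ for $k\ge1$. Every point in (3.2) lies within distance $2Kr$ of $a_0$.*

*(iii) Every point in (3.1) has residual at most $r$.*

*(iv) With $D_k=\|x_{2k}-a_{k-1}\|$, we have $D_k\le E_k+r$ and*

$$\operatorname{res}(x_{2K})\le\operatorname{res}(y_{2K-1})\le\frac r2+\frac2K\max_{1\le k\le K}D_k\le\frac r2+\frac{4d}K. \tag{3.3}$$

*Proof.* (i) The intersection of $C$ with a closed ball centered at $p$ is convex and invariant under $T$.

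(ii) By (2.1), $\|a_{k+1}-a_k\|\le r$. Hence $D_k\le E_k+r$. Comparing $Ty_{2k}$ and $Ty_{2k+1}$ with $Ta_k$ gives

$$\|x_{2k+1}-a_k\|\le q_kE_k+r,\qquad E_{k+1}\le q_k\|x_{2k+1}-a_k\|. \tag{3.4}$$

It follows that $E_{k+1}\le E_k+r$ and $(k+1)^2E_{k+1}\le k^2E_k+k(k+1)r$. Summing the last inequality, we obtain for $k\ge1$

$$E_k\le\frac{k^2-1}{3k}\,r\le(k-1)r,\qquad D_k\le\frac{k^2+3k-1}{3k}\,r,\qquad\|x_{2k+1}-a_k\|\le\frac{k+2}3\,r. \tag{3.5}$$

For every $k\ge0$, both $x_{2k+1}$ and $x_{2k+2}$ are thus within $(k+1)r$ of $a_k$. Since $\|a_k-a_0\|\le kr$, (ii) follows.

(iii) Put $\delta_k=\|y_{2k}-y_{2k-1}\|$ for $k\ge1$, and $\delta_0=0$. For $k\ge1$, nonexpansiveness and the identity $y_{2k+1}-y_{2k}=q_k(x_{2k+1}-x_{2k})$ give

$$\|x_{2k+1}-x_{2k}\|\le\delta_k,\qquad\|x_{2k+2}-x_{2k+1}\|\le q_k\delta_k. \tag{3.6}$$

The second inequality also holds for $k=0$, because $y_0=y_1$. A comparison of coefficients shows that, for $k\ge1$,

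$$y_{2k}-y_{2k-1}=\frac{k-1}{k}(x_{2k}-x_{2k-1})+\frac{a_k-a_{k-1}}{k+1}+\frac{x_{2k}-a_{k-1}}{k(k+1)}.$$

Take norms, use (3.6), and multiply by $k^2$. This yields $k^2\delta_k\le(k-1)^2\delta_{k-1}+(k^2r+kD_k)/(k+1)$, and therefore

$$k^2\delta_k\le\sum_{l=1}^k\frac{l^2r+lD_l}{l+1}. \tag{3.7}$$

From (3.1) and (3.6) we also have

$$\operatorname{res}(y_{2k})\le q_k\delta_k+\frac{\|x_{2k+1}-a_k\|}{k+1},\qquad\operatorname{res}(y_{2k+1})\le q_k^2\delta_k+\frac{D_{k+1}}{k+1}. \tag{3.8}$$

By (3.5), the $l$-th term in (3.7) is at most $(4l-1)r/3$. Hence $\delta_k\le(2k+1)r/(3k)$ for $k\ge1$. Inserting this and (3.5) into (3.8) gives

$$\operatorname{res}(y_{2k})\le\frac{(2k+1)+(k+2)}{3(k+1)}\,r=r,\qquad\operatorname{res}(y_{2k+1})\le\frac{k(2k+1)+(k^2+5k+3)}{3(k+1)^2}\,r=r.$$

Also $y_0=y_1=a_0$. The bounds for $x_j$ and $a_k$ now follow from (2.1).

(iv) Let $D=\max_{1\le k\le K}D_k$. We have $l^2/(l+1)\le l-\frac12$ for $l\ge1$. Using (3.7) and (3.8) with $k=K-1$, we get

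$$K^2\operatorname{res}(y_{2K-1})\le(K-1)^2\delta_{K-1}+KD_K\le\frac{(K-1)^2}2\,r+(2K-1)D.$$

Finally, $D\le2d$ by (i). This proves (3.3). $\square$

**Theorem 3.4.** *Assume (A1) and (A2). Let $\{u_n\}$ be generated by Algorithm 3.1 with either rule, and let $R=\operatorname{dist}(u_0,\operatorname{Fix}T)$.*

*(i) For every $n\ge0$,*

$$\|u_n-Tu_n\|\le\frac{208R}{n+1}.$$

*(ii) If $X$ is a uniformly convex Banach space, then $\|u_n-Tu_n\|=o(1/n)$.*

*(iii) If $X$ is a Hilbert space and $C$ is closed, then $\{u_n\}$ converges weakly to a fixed point of $T$.*

*(iv) Use Rule A. Suppose that, for some $p\in\operatorname{Fix}T$, $\kappa>0$ and $\nu\in(0,1]$,*

$$\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\operatorname{res}(x)^\nu\quad\text{for all }x\in C\text{ with }\|x-p\|\le\|u_0-p\|. \tag{3.9}$$

*If $\nu<1$, then $\operatorname{res}(u_n)=O(n^{-1/(1-\nu)})$. If $\nu=1$, then*

$$\operatorname{res}(u_n)\le\tfrac43\big(\tfrac34\big)^{(n+1)/(52\kappa)}\operatorname{res}(u_0).$$

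*Proof.* Write $r_i=\operatorname{res}(u_{N_i})$ and $d_i=\operatorname{dist}(u_{N_i},\operatorname{Fix}T)$. By Lemma 3.3, $d_i\le R$ and

$$\operatorname{res}(u_n)\le r_i\qquad\text{for }N_i\le n<N_{i+1}. \tag{3.10}$$

If some $r_i$ vanishes, the sequence is constant from $N_i$ on. We therefore consider only stages with $r_i>0$.

(i) Under Rule P, we claim that $r_i\le2R(3/4)^i$. This holds for $i=0$ by (2.1). If it holds for $i$, then (3.3) gives

$$r_{i+1}\le R(3/4)^i+\tfrac12R(3/4)^i=2R(3/4)^{i+1}.$$

Moreover, $3K_l-1\le26(4/3)^l$, so that $N_{i+1}\le104(4/3)^i$. Hence $N_{i+1}r_i\le208R$.

Under Rule A, the test in Step 2 reads $\operatorname{res}(y_{2K-1})\le3r_i/4$ with $K=k+1$. By (3.3), the stage ends with

$$K_i\le\lceil16d_i/r_i\rceil,\qquad r_{i+1}\le\tfrac34r_i.$$

Since $d_i/r_i\ge1/2$, we obtain

$$N_{i+1}-N_i\le48\frac{d_i}{r_i}+2\le52\frac{d_i}{r_i}. \tag{3.11}$$

Consequently, $N_{i+1}r_i\le52R\sum_{l=0}^i(3/4)^{i-l}\le208R$. For both rules, (i) follows from (3.10).

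(ii) The estimates above show that $r_i\to0$ and $K_ir_i\le18R$ under both rules. Fix $p\in\operatorname{Fix}T$, and take $\psi$ from Lemma 2.2 with $b=\|u_0-p\|$. By Lemma 3.3(i),

$$s_i:=\|u_{N_i}-p\|^2-\|u_{N_{i+1}}-p\|^2\ge0,\qquad\sum_is_i<\infty.$$

Consider stage $i$ in the notation (3.1), and set $\Delta_j=\|a_0-p\|^2-\|x_j-p\|^2$. Lemma 2.2, Lemma 3.3(i) and (3.4) give

$$\Delta_{2k+1}\ge q_k\Delta_{2k},\qquad\Delta_{2k+2}\ge q_k\Delta_{2k+1}+q_k(1-q_k)\psi(E_{k+1}).$$

Thus $(k+1)^2\Delta_{2k+2}\ge k^2\Delta_{2k}+k\psi(E_{k+1})$. Summation yields

$$K_i^2s_i\ge\sum_{k=1}^{K_i}(k-1)\psi(E_k). \tag{3.12}$$

Let $e_i=\max_{1\le k\le K_i}E_k$, attained at $k=m$. By Lemma 3.3(ii), $m-1\ge e_i/r_i$. Every integer $k$ with $m-e_i/(2r_i)\le k\le m$ therefore satisfies

$$k-1\ge\frac{e_i}{2r_i},\qquad E_k\ge E_m-(m-k)r_i\ge\frac{e_i}2.$$

There are at least $e_i/(2r_i)$ such integers. So (3.12) implies

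$$e_i^2\,\psi(e_i/2)\le4(K_ir_i)^2s_i\to0,$$

and hence $e_i\to0$.

Under Rule P, put $w_i=(4/3)^ir_i$. Lemma 3.3(iv) gives $w_{i+1}\le\frac23w_i+\frac13(e_i+r_i)$. Thus $w_i\to0$, and $N_{i+1}r_i\le104w_i\to0$.

Under Rule A we have $K_i\ge2$, since $\operatorname{res}(y_1)=r_i$. The test failed for $K=K_i-1$, so Lemma 3.3(iv) gives $(K_i-1)r_i<8(e_i+r_i)$. Thus $K_ir_i\to0$, and

$$N_{i+1}r_i\le3\sum_{l=0}^i(3/4)^{i-l}K_lr_l\to0.$$

In both cases, (ii) follows from (3.10).

(iii) The proof of (ii) shows that $K_ir_i\to0$ under both rules. By Lemma 3.3(ii), $\|u_n-u_{N_i}\|\le2K_ir_i$ for $N_i\le n<N_{i+1}$. For each $p\in\operatorname{Fix}T$, the sequence $\|u_{N_i}-p\|$ is nonincreasing. Hence $\lim_n\|u_n-p\|$ exists, and Lemma 2.3 applies.

(iv) By Lemma 3.3(i), the bound (3.9) holds at every iterate. For $N_i\le n<N_{i+1}$, (3.11) gives

$$n+1\le52\kappa\sum_{l=0}^ir_l^{\nu-1}.$$

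If $\nu<1$, the sum is at most $r_i^{\nu-1}/(1-(3/4)^{1-\nu})$, so $r_i=O(n^{-1/(1-\nu)})$. If $\nu=1$, then $i\ge(n+1)/(52\kappa)-1$, while $r_i\le(3/4)^ir_0$. An appeal to (3.10) completes the proof. $\square$

## 4. Lower bounds for one inertial extrapolation

We now consider

$$z_n=u_n+\theta_n(u_n-u_{n-1}),\qquad u_{n+1}=Tz_n,\qquad u_{-1}=u_0. \tag{4.1}$$

For linear $T$ we have $u_n=P_n(T)u_0$, where

$$P_{-1}=P_0=1,\qquad P_{n+1}(\lambda)=\lambda\big[(1+\theta_n)P_n(\lambda)-\theta_nP_{n-1}(\lambda)\big]. \tag{4.2}$$

The first lemma uses the classical half-plane argument for three-term recurrences.

**Lemma 4.1.** *Suppose that $\theta_n\in[-1,0]$ for all $n$, or that $\theta_n\ge0$ for all $n$. Then, for $n\ge0$ and $\varphi\in[0,\pi/2]$,*

$$|P_n(e^{2\mathrm i\varphi})|\ge\cos^n\varphi,\qquad\Big|P_n\Big(\frac{1+e^{2\mathrm i\varphi}}2\Big)\Big|\ge\cos^n\varphi.$$

*Proof.* We first show that all roots of $P_n$ are real. If $\operatorname{Im}\lambda>0$, write $\lambda=s^2$ with $\operatorname{Re}s>0$ and $\operatorname{Im}s>0$. The ratios $w_n=P_n(\lambda)/(sP_{n-1}(\lambda))$ satisfy

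$$w_1=s,\qquad w_{n+1}=(1+\theta_n)s-\frac{\theta_n}{w_n}.$$

By induction, $\operatorname{Re}w_n>0$ in the first case and $\operatorname{Im}w_n>0$ in the second. So the ratios are well defined and $P_n(\lambda)\neq0$. Since $P_n$ has real coefficients, its roots are real.

Next, $P_n(1)=1$ and $\deg P_n\le n$. Hence $P_n(\lambda)$ is a product of at most $n$ factors $(\lambda-\rho)/(1-\rho)$ with real $\rho\ne1$. For real $\rho$,

$$|e^{2\mathrm i\varphi}-\rho|^2=(1-\rho)^2\cos^2\varphi+(1+\rho)^2\sin^2\varphi\ge(1-\rho)^2\cos^2\varphi.$$

This proves the first bound. The same argument applied to $\lambda\mapsto P_n((1+\lambda)/2)$ proves the second. $\square$

For general real parameters, $P_n$ can have nonreal roots and this argument fails. We remove the restriction by constructing a nonlinear map that truncates the parameter. Write $\bar t=\max\{-1,\min\{t,0\}\}$.

**Lemma 4.2.** *Let $Y=\ell_\infty(\Omega)$ for a nonempty set $\Omega$. There are a space $X=\ell_\infty(\Gamma)$, a distance-preserving map $J:Y\to X$ with $J0=0$, and a nonexpansive map $\Pi:X\to Y$ such that*

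$$\Pi\big(Ja+t(Ja-Jb)\big)=a+\bar t\,(a-b)\qquad\text{for all }a,b\in Y,\ t\in\mathbb R. \tag{4.3}$$

*In particular, $\Pi J$ is the identity of $Y$.*

*Proof.* Let $\Gamma$ be the set of 1-Lipschitz functions $h:Y\to\mathbb R$ with $h(0)=0$, and put $(Ja)(h)=h(a)$. Then $J0=0$ and $\|Ja-Jb\|=\|a-b\|$. Let

$$x=Ja+t(Ja-Jb),\qquad\bar x=a+\bar t(a-b),$$

and define $x'$ and $\bar x'$ in the same way from $a',b',t'$. We claim that

$$\|\bar x-\bar x'\|\le\|x-x'\|. \tag{4.4}$$

Replacing $(a,b,t)$ by $(b,a,-1-t)$ changes neither $x$ nor $\bar x$. So we may assume that $t,t'\ge-1$. For any 1-Lipschitz $h:Y\to\mathbb R$, put

$$L(h)=(1+t)h(a)-th(b),\qquad L'(h)=(1+t')h(a')-t'h(b').$$

Adding a constant to $h$ does not change $L(h)-L'(h)$. Hence $L(h)-L'(h)\le\|x-x'\|$. By symmetry, there are three cases.

*Case 1: $t,t'\in[-1,0]$.* Take a linear functional $h$ of norm at most one with $h(\bar x-\bar x')=\|\bar x-\bar x'\|$. Then $L(h)-L'(h)=\|\bar x-\bar x'\|$.

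*Case 2: $t>0$ and $t'\in[-1,0]$.* Here $\bar x=a$. Take $h(y)=-\|y-a\|$. Then $L(h)=t\|a-b\|\ge0$. Convexity of the norm gives $L'(h)\le-\|\bar x'-a\|$.

*Case 3: $t,t'>0$.* Here $\bar x=a$ and $\bar x'=a'$. Take $h(y)=-\min\{\|y-a\|,\|a'-a\|\}$, which is largest at $a$ and smallest at $a'$. Then $L(h)\ge h(a)=0$ and $L'(h)\le h(a')=-\|a-a'\|$.

This proves (4.4). Thus $x\mapsto\bar x$ is well defined and nonexpansive on the set of all such $x$, and it maps $0$ to $0$. Lemma 2.1 extends it to $X$. $\square$

**Theorem 4.3.**

*(i) There are a space $X=\ell_\infty(\Gamma)$, a nonexpansive map $T:X\to X$ with $T0=0$, and a point $u_0$ with $\|u_0\|=1$, such that for every real sequence $\{\theta_n\}$ the iterates (4.1) satisfy*

$$\|u_n-Tu_n\|\ge\frac{2}{\sqrt{e(n+1)}}>\frac1{\sqrt{n+1}}\qquad\text{for all }n\ge0.$$

*(ii) For each integer $\kappa\ge3$ there are a space $X=\ell_\infty(\Gamma)$, a nonexpansive map $T:X\to X$ with $T0=0$, and a point $u_0\notin\operatorname{Fix}T$ with the following properties. The bound $\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\operatorname{res}(x)$ holds on all of $X$. For every real sequence $\{\theta_n\}$, the iterates (4.1) satisfy*

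$$\operatorname{res}(u_n)\ge e^{-\pi^2n/\kappa^2}\operatorname{res}(u_0)\qquad\text{for all }n\ge0.$$

*Proof.* Let $\mathbb S$ be the unit circle of $\mathbb C$, and let $\Lambda\subset\mathbb S$ be nonempty. On $Y=\ell_\infty(\Lambda\times\mathbb S)$, define a linear isometry $U$ and a unit vector $v_0$ by

$$(Uv)(\lambda,\omega)=v(\lambda,\lambda\omega),\qquad v_0(\lambda,\omega)=\operatorname{Re}\omega.$$

For a real polynomial $P$, we have $(P(U)v_0)(\lambda,\omega)=\operatorname{Re}(P(\lambda)\omega)$. Therefore

$$\|P(U)v_0\|=\sup_{\lambda\in\Lambda}|P(\lambda)|. \tag{4.5}$$

Take $X,J,\Pi$ from Lemma 4.2, and set

$$T=JU\Pi,\qquad u_0=Jv_0.$$

Then $T$ is nonexpansive, $T0=0$ and $\|u_0\|=1$.

Let $\{\theta_n\}$ be any real sequence. By (4.3) and induction, $u_n=Jv_n$, where $v_{-1}=v_0$ and

$$v_{n+1}=U\big(v_n+\bar\theta_n(v_n-v_{n-1})\big).$$

So $v_n=P_n(U)v_0$, where $P_n$ is given by (4.2) with the parameters $\bar\theta_n\in[-1,0]$. Since $Tu_n=JUv_n$, (4.5) yields

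$$\operatorname{res}(u_n)=\|v_n-Uv_n\|=\sup_{\lambda\in\Lambda}|1-\lambda|\,|P_n(\lambda)|. \tag{4.6}$$

(i) Take $\Lambda=\mathbb S$. In (4.6), choose $\lambda=e^{2\mathrm i\varphi}$ with $\varphi\in(0,\pi/2]$ and $\sin^2\varphi=1/(n+1)$. Lemma 4.1 gives

$$\operatorname{res}(u_n)\ge2\sin\varphi\cos^n\varphi\ge\frac2{\sqrt{e(n+1)}}.$$

(ii) Take $\Lambda=\{e^{2\pi\mathrm i/\kappa}\}$. By (4.6) and Lemma 4.1, $\operatorname{res}(u_0)>0$ and

$$\operatorname{res}(u_n)\ge\cos^n(\pi/\kappa)\operatorname{res}(u_0).$$

The stated estimate follows because $\cos t\ge e^{-t^2}$ on $[0,\pi/3]$.

It remains to verify the error bound. Given $x\in X$, put $y=\Pi x$ and $\hat y=\kappa^{-1}\sum_{j=0}^{\kappa-1}U^jy$. Since $U^\kappa=I$, we have $U\hat y=\hat y$, and so $J\hat y\in\operatorname{Fix}T$. Moreover,

$$\|y-\hat y\|\le\frac{\kappa-1}2\|y-Uy\|,\qquad\|y-Uy\|=\|\Pi x-\Pi Tx\|\le\operatorname{res}(x).$$

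Consequently,

$$\|x-J\hat y\|\le\|x-Tx\|+\|Uy-U\hat y\|\le\frac{\kappa+1}2\operatorname{res}(x)\le\kappa\operatorname{res}(x).\qquad\square$$

**Remark 4.4.** The maps in Theorem 4.3 do not depend on $\{\theta_n\}$. The bounds therefore hold for restarts, searches over $\theta_n$, random parameters, undamped Anderson acceleration [2] of depth one, and parameters chosen with full knowledge of $T$. On the same maps, Algorithm 3.1 with Rule A attains the rates of Theorem 3.4.

Taking two steps of $T$ after each extrapolation, as in [18], does not change the order in Theorem 4.3(i). Indeed, $T^2=JU^2\Pi$, so the same proof applies to $T^2$. Since $\|u-T^2u\|\le2\operatorname{res}(u)$, at most a factor of two is lost.

**Remark 4.5.** Negative values of $\theta_n$ cannot be avoided in Theorem 3.4(i). Fix any parameters in (1.3) with $\theta_n\ge0$ for all $n$. Let $u_n$ be the $n$-th unit vector of $\ell_\infty(\mathbb N)$, and form $z_n$ by (1.3). The $n$-th coordinate of $z_n$ is at least $1$, and that of $z_j$ is $0$ for $j<n$. Hence the assignment $T0=0$, $Tz_n=u_{n+1}$ is nonexpansive.

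We may also prescribe $Tu_n=u_{n+1}$. The points $u_n$ and $z_n$ have the same image, and any two prescribed points with different images are at distance at least $1$. By Lemma 2.1, $T$ extends to the whole space, and $\operatorname{res}(u_n)=1$ for all $n$.

## 5. Applications

### 5.1. Two forward-backward steps per extrapolation

Let $A$ be maximal monotone on $\mathcal H$, and let $B:\mathcal H\to\mathcal H$ be $1/L$-cocoercive. Suppose that $Z=(A+B)^{-1}(0)$ is nonempty. For $\beta\in(0,2/L)$, the map $S=(I+\beta A)^{-1}(I-\beta B)$ has fixed-point set $Z$ and is $a$-averaged with $a=2/(4-\beta L)$ [9].

With a constant step size and general operators, the algorithm of [18] reads

$$z_n=u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2}),\qquad w_n=Sz_n,\qquad u_{n+1}=Sw_n. \tag{5.1}$$

**Corollary 5.1.** *Choose the parameters in (5.1) by Algorithm 3.1 with $T=S^2$. Then $\{u_n\}$ converges weakly to a point of $Z$, and*

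$$\|u_n-Su_n\|\le\frac{104\operatorname{dist}(u_0,Z)}{(1-a)(n+1)},\qquad\|u_n-Su_n\|=o(1/n).$$

*Proof.* The map $G=I-S$ is $2a$-Lipschitz. Hence

$$\|u-S^2u\|=\|Gu+G(Su)\|\ge2(1-a)\|Gu\|.$$

In particular, $\operatorname{Fix}S^2=Z$. Now apply Theorem 3.4 to $S^2$. $\square$

The gain concerns general inclusions, such as saddle-point problems. When $A=\partial g$ and $B=\nabla f$, plain FB already has an $o(1/n)$ residual [12].

### 5.2. Nonsmooth convex minimization

Consider (1.1) without differentiability, and assume that $\partial f+\partial g$ has a zero. For $\beta>0$, the DR map

$$Tu=u+\operatorname{prox}_{\beta f}\big(2\operatorname{prox}_{\beta g}u-u\big)-\operatorname{prox}_{\beta g}u$$

is nonexpansive and has a fixed point [4]. Without inertia its residual is $o(n^{-1/2})$, and this exponent is sharp [12].

**Corollary 5.2.** *Apply Algorithm 3.1 to the DR map, and put $\xi_n=\operatorname{prox}_{\beta g}u_n$ and $\eta_n=\operatorname{prox}_{\beta f}(2\xi_n-u_n)$. Then*

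$$\|\xi_n-\eta_n\|=o(1/n),\qquad\operatorname{dist}\big(0,\partial g(\xi_n)+\partial f(\eta_n)\big)=o(1/n).$$

*Proof.* We have $u_n-Tu_n=\xi_n-\eta_n$. Also, $(u_n-\xi_n)/\beta\in\partial g(\xi_n)$ and $(2\xi_n-u_n-\eta_n)/\beta\in\partial f(\eta_n)$. These two subgradients sum to $(\xi_n-\eta_n)/\beta$, so Theorem 3.4(ii) applies. $\square$

Finally, we return to the example of [27]. Let $f$ and $g$ be the indicator functions of two lines through the origin of $\mathbb R^2\cong\mathbb C$ that meet at an angle $\varphi\in(0,\pi/2)$. For a suitable orientation, $T$ is multiplication by $(1+e^{2\mathrm i\varphi})/2$. Thus $\operatorname{res}(u)=\|u\|\sin\varphi$, and (3.9) holds with $\nu=1$ and $\kappa=1/\sin\varphi$.

If all $\theta_n$ are nonnegative, or all lie in $[-1,0]$, then Lemma 4.1 shows that single inertia satisfies

$$\|u_n\|\ge\cos^n\varphi\,\|u_0\|.$$

Plain DR attains equality, so these parameters never help. As $\varphi\to0$, they need $\Omega(\kappa^2\log(1/\varepsilon))$ iterations to reduce the residual by a factor $\varepsilon$. For given $n\ge1$, the choice $\sin^2\varphi=1/(n+1)$ gives $\operatorname{res}(u_n)\ge\|u_0\|/\sqrt{e(n+1)}$. In contrast, Algorithm 3.1 with Rule A satisfies

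$$\|u_n\|\le\tfrac43\big(\tfrac34\big)^{(n+1)\sin\varphi/52}\|u_0\|$$

without knowing $\varphi$.

## 6. Conclusions

For the unrelaxed iteration of a fixed nonexpansive map on normed spaces, two is the least number of consecutive inertial terms that gives the optimal residual order $1/n$. With one term, no choice of parameters improves on the order $1/\sqrt n$. Under a linear error bound, the second term reduces the dependence on $\kappa$ from quadratic to linear.

The lower bounds for unrestricted parameters use non-Hilbert spaces, and we do not assert them for averaged maps. In Hilbert spaces we have proved them only for the two parameter ranges in Lemma 4.1. The upper bounds require a fixed map, so they do not cover step sizes that vary through a linesearch. The constants have not been optimized, and we make no claim about numerical performance.
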